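\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname*{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AAA}{\mathcal A}
\newcommand{\AlgCenter}{\AAA_{\rm Center}}
\newcommand{\AlgSample}{\AAA_{\rm Sample}}
\newcommand{\Guess}{\operatorname{\rm Guess}}
\newcommand{\td}{\operatorname{\rm td}}
\newcommand{\dep}{\operatorname{\rm dep}}
\newcommand{\dft}{\operatorname{\rm def}}
\newcommand{\tr}{\operatorname{\rm tr}}
\newcommand{\vol}{\operatorname{\rm vol}}
\newcommand{\vspan}{\operatorname{\rm span}}
\newcommand{\supp}{\operatorname{\rm supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
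\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Nearly Optimal Center Points under Pure Differential Privacy\\ over Arbitrary Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every finite domain $X\subset\R^d$ we give an $\eps$-differentially private algorithm that finds a point of Tukey depth at least $n/(4(d+1))$, and in particular a point in the convex hull, given $n=O(d\log^2 d\cdot(d+\log|X|)/\eps)$ points of $X$. No assumption is made on the geometry or the bit complexity of $X$. Beimel, Moran, Nissim, and Stemmer [COLT '19] introduced this problem and placed its sample complexity under pure privacy between $\Omega(d\log|X|)$ and $O(d^3\log|X|)$. Our result shows that their lower bound is tight up to a factor of $O(\log^2 d)$ whenever $|X|\geq 2^d$, which is the entire range in which they proved it.

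The algorithm privately learns the lengths that the input points have in an approximately isotropic position. Its analysis rests on a local repair property: lengths that are wrong in only $u$ directions can be corrected by naming $O(u)$ points of the domain.
\end{abstract}

\section{Introduction}

Many private algorithms end by aggregating several candidate answers into one. On the line the natural aggregate is the median. In $\R^d$ it is a {\em center point}, that is, a point for which every halfspace containing it also contains an $\Omega(1/d)$ fraction of the input. Such a point lies in the convex hull of the input, and so it inherits every convex property that the inputs share. We ask how many input points are needed to find one under the following requirement.

\begin{definition}[\cite{DMNS06}]
A randomized algorithm $\AAA$ is $(\eps,\delta)$-{\em differentially private} if $\Pr[\AAA(S)\in F]\leq e^{\eps}\Pr[\AAA(S')\in F]+\delta$ holds for every event $F$ and all databases $S,S'$ that differ in a single record. If $\delta=0$ we say that $\AAA$ is $\eps$-differentially private, or {\em purely} private. The case $\delta>0$ is called {\em approximate} privacy.
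\end{definition}

Already on the line, the inputs must be restricted to a known finite domain $X$ \citep{BNSV15}. \cite{BMNS19} began the study of the problem for an arbitrary finite $X\subset\R^d$, and used it to learn halfspaces. Under approximate privacy they gave an algorithm with sample complexity $\tilde O(d^{2.5}2^{O(\log^*|X|)})$. (In this discussion we suppress the privacy and confidence parameters.) Under pure privacy they observed that the exponential mechanism, run on a suitable extension of $X$, uses $O(d^3\log|X|)$ points. They also proved that $\Omega(d\log|X|)$ points are necessary when $X$ is a grid. To our knowledge, the cubic bound has remained the best one for purely private algorithms over general domains.

There is a reason to suspect that the lower bound is the one that is loose. Specifying a point in the convex hull can take $\Omega(d\log|X|)$ bits, while the largest available depth can be as small as $n/(d+1)$. The usual analysis of the exponential mechanism needs the depth to exceed the number of bits, and so it cannot go below $d^2\log|X|$, however the candidates are chosen. Arguments based on volume do not help over a general domain, because the simplices spanned by $X$ can be arbitrarily thin, at many unrelated scales.

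We show that the lower bound is nevertheless essentially the right answer.

\subsection{Our Results}

\paragraph{A purely private center point.}
Our main result is the following theorem.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:intro}
Let $X\subset\R^d$ be finite. There is an $\eps$-differentially private algorithm that, given $S\in X^n$, returns with probability at least $1-\beta$ a point of Tukey depth at least $\frac{n}{4(d+1)}$. Its sample complexity is
\[
n=O\left(\frac{d\log^2 d}{\eps}\left(d+\log\frac{|X|}{\beta}\right)\right).
\]
\end{theorem}

The bound depends on $X$ only through its cardinality. For example, vectors of $b$-bit floating point numbers require $\tilde O(d^2b/\eps)$ samples, just as vectors of $b$-bit integers do, although their magnitudes can be doubly exponential in $b$.

\paragraph{Optimality.}
The grids $[T]^d$ used in the lower bound of \cite{BMNS19} have at least $2^d$ points. For domains of that size Theorem~\ref{thm:intro} gives $O(d\log^2d\cdot\log|X|/\eps)$. Hence, for all $N\geq2^d$, the worst-case sample complexity over domains of size $N$ is $d\log N/\eps$, up to a factor of $O(\log^2d)$. In Section~\ref{sec:lower} we adapt their argument to show that the same holds for {\em every} sufficiently large domain in general position. Thus, under pure privacy, finding a center point costs about as much as finding any point in the convex hull. It also costs about as much as learning halfspaces over $X$ with the generic learner of \cite{KLNRS11}.

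\paragraph{Learning lengths.}
We homogenize the points and work with cones. After restricting to a suitable subspace, there is a linear map $A$ for which the unit vectors $Ax/\|Ax\|$ of the input have second moment $\Omega(n/d)$ in every direction. In this position their sum is deep, and so is a ball around it. We never release $A$. We release only a function $r$ on $X$ that approximates the lengths $\|Ax\|$, and we measure its quality by a {\em defect}, which is the total amount of second moment that is missing. The defect has sensitivity one, like the depth, but its range is of order $n$ rather than $n/d$. One selection of $d\log|X|$ bits therefore produces lengths that are right in most directions. This is not yet enough, since one wrong direction can put the output outside the convex hull.

\paragraph{Repairing the remaining directions.}
We halve the defect $O(\log d)$ times. For this to work, the number of bits selected in a round must shrink along with the defect. We prove that lengths that are wrong in $u$ directions can be repaired by changing $O(u)$ directions (Lemma~\ref{lem:repair}). The changes can be by arbitrarily large factors, but after a further adjustment each factor is named by a single point of $X$ (Lemmas~\ref{lem:rigid} and~\ref{lem:guess}).

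One difficulty remains. After a large change, the directions that did {\em not} change must be described to a much higher precision, which seems to cost $d\log|X|$ bits again. We avoid this cost by letting a random subsample of $O(d\log d)$ records supply the coordinate system. The prior of our exponential mechanism is the geometric mean, over the subsample, of the resulting densities. Its logarithm has low sensitivity, so pure privacy is preserved (Lemma~\ref{lem:sample}).

\paragraph{What we do not settle.}
For domains with fewer than $2^d$ points the additive $d^2$ term dominates, and we do not know whether it is necessary. Our algorithm is not computationally efficient. As an approximately private algorithm, it improves on the $d^{2.5}$ bound only when $\log|X|$ is below roughly $d^{1.5}$, and it does not address the regime in which the dependence on $|X|$ is an iterated logarithm.

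\subsection{Other Related Work}

For the grid $[T]^d$, \cite{KSS20} find a point in the convex hull from $\tilde O(d^4\log T)$ samples using volumes of Tukey regions, and \cite{KMMST24} give a polynomial time algorithm under approximate privacy. Also under approximate privacy, \cite{NTY25} find a center point from $\tilde O(d^{5.5}\log^*|X|)$ samples, and \cite{AAS26} recover the $d^{2.5}$ bound from a general framework for private evaluation of functions. The sample complexity of privately learning halfspaces was subsequently reduced by \cite{KMST20} and \cite{KT26}, by routes that avoid center points.

The position that we approximate is the radial isotropic position of \cite{Barthe98} and \cite{Forster02}. Its connection to dense subspaces, and the log-determinant potential behind Lemma~\ref{lem:repair}, are well known \citep{Tyler87,HM13,DKT21}. The use of slack to keep a repair local is in the spirit of expander pruning \citep{SW19}. Averaging over subsamples inside the exponential mechanism appears, for example, in the work of \cite{DS27}, where the average is arithmetic.

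\section{Preliminaries}

\paragraph{Notations.}
A database is a tuple $S=(x_1,\dots,x_n)\in X^n$, whose entries we call records. Records are always counted with multiplicity. We write $N=|X|\geq2$ and $D=d+1$. Norms are Euclidean. For a symmetric matrix $M$, we denote by $\tr M_+$ the sum of its positive eigenvalues. A {\em basis} is an ordered tuple. The following parameters are fixed throughout:
\begin{gather*}
\rho=\frac nD,\qquad J=\lceil\log_2(100D)\rceil,\qquad \eta=\frac{\rho}{20J},\qquad \eps_0=\frac{\eps}{4(J+2)},\qquad m=\lceil128D\ln(2D)\rceil,\\
K=160JD^2,\qquad \gamma=m^{-D/2},\qquad \tau=\frac{\gamma}{8KD^2},\qquad H=\lceil\log_2(4K/\tau^2)\rceil+1.
\end{gather*}
Here $J$ is the number of rounds and $m$ is the size of a subsample. Note that $nD/K=\eta/8$, and that $\ln(1/\gamma)$ and $H$ are $O(D\ln D)$.

\subsection{Preliminaries from Differential Privacy}

A real function of the database has {\em sensitivity one} if replacing one record changes it by at most $1$. We use three standard facts \citep{DMNS06,MT07}.
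\begin{enumerate}
\item Under adaptive composition, the parameters of purely private algorithms add up.
\item If $\AAA$ is $\eps$-differentially private and $S,S'$ differ in $t$ records, then $\Pr[\AAA(S)\in F]\leq e^{t\eps}\Pr[\AAA(S')\in F]$.
\item Suppose that replacing one record changes every weight $w_S(y)$ by a factor of at most $e^{a}$. Then sampling $y$ with probability, or density, proportional to $w_S(y)$ is $2a$-differentially private.
\end{enumerate}

\subsection{Tukey Depth and Cones}

\begin{definition}[\cite{Tuk75}]
The {\em Tukey depth} $\td_S(p)$ of $p\in\R^d$ is the least number of records in a closed halfspace that contains $p$.
\end{definition}

A point has positive depth exactly when it is in the convex hull of $S$. Until the end of Section~\ref{sec:alg} we identify $x\in X$ with the nonzero vector $(x,1)\in\R^D$. For $y\in\R^D$ let
\[
\dep_S(y)=\min_{w\in\R^D:\ \ip wy\geq0}\bigl|\{i:\ip w{x_i}\geq0\}\bigr|.
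\]
This function has sensitivity one.

\begin{observation}\label{obs:cone}
If $\dep_S(y)>0$, then $y_D>0$ and the point $(y_1,\dots,y_d)/y_D$ has Tukey depth at least $\dep_S(y)$.
\end{observation}
\begin{proof}
If $y_D\leq0$, then $w=(0,\dots,0,-1)$ shows that $\dep_S(y)=0$. If $y_D>0$, then every closed halfspace containing the point has the form $\{p:\ip w{(p,1)}\geq0\}$ with $\ip wy\geq0$.
\end{proof}

\subsection{Preliminaries from Linear Algebra}

By Cramer's rule and Hadamard's inequality, if unit vectors form a basis whose determinant is at least $\gamma$ in absolute value, then every coordinate of a vector $v$ in this basis is at most $\|v\|/\gamma$ in absolute value.

\begin{theorem}[Matrix Chernoff bound, \cite{Tropp12}]
Let $Y_1,\dots,Y_m$ be independent positive semidefinite $k\times k$ matrices of norm at most $1$, and let $\mu=\lambda_{\min}(\sum_t\E Y_t)$. Then $\Pr[\lambda_{\min}(\sum_tY_t)\leq\mu/2]\leq ke^{-\mu/8}$.
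\end{theorem}

\begin{claim}\label{cl:chernoff}
Let $I\subseteq[n]$, let $(v_i)_{i\in I}$ be unit vectors in $\R^k$ with $k\leq D$, and let $U$ be a subspace such that $\sum_{i\in I}\ip w{v_i}^2\geq\rho/8$ for all unit $w\in U$. Draw $i_1,\dots,i_m\in[n]$ uniformly and independently. With probability at least $1-1/(4D)$, we have $\sum_{t:\,i_t\in I}\ip w{v_{i_t}}^2\geq1$ for all unit $w\in U$.
\end{claim}
\begin{proof}
Apply the matrix Chernoff bound to the projections of the drawn vectors on $U$, using the zero matrix when $i_t\notin I$. Here $\mu\geq m/(8D)\geq16\ln(2D)$.
\end{proof}

\section{Finding a Center Point}\label{sec:alg}

The algorithm first chooses a subspace that the database spans robustly. It then improves a length function over $J$ rounds, and finally uses the lengths to sample a deep point. We develop the ingredients in this order and state the algorithm in Section~\ref{sec:thealg}.

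\subsection{Choosing a Subspace}

\begin{definition}
A subspace $W\neq\{0\}$ of $\R^D$ is {\em good} for $S$ if, for every subspace $U\subseteq W$, at least $0.8\rho(\dim W-\dim U)$ records lie in $W\setminus U$.
\end{definition}

Let $\mathcal W$ be the family of subspaces spanned by subsets of $X$, including $\{0\}$. Let $g_S(W)$ be the number of records in $W$ minus $0.9\rho\dim W$.

\begin{lemma}\label{lem:subspace}
Choosing $W\in\mathcal W$ with probability proportional to $e^{\eps_0g_S(W)}$ is $2\eps_0$-differentially private. The outcome is good with probability at least $1-3Ne^{-0.1\eps_0\rho}$.
\end{lemma}
\begin{proof}
Privacy holds because $g_S(W)$ has sensitivity one. Put $q=Ne^{-0.1\eps_0\rho}$. We may assume that $q\leq1/2$. As $g_S(\vspan X)\geq0.1n$, the probability of $W=\{0\}$ is at most $q$.

Suppose that $W\neq\{0\}$ is not good, as witnessed by $U$. Replacing $U$ by $\vspan(X\cap U)$ keeps it a witness, so we may take $U\in\mathcal W$. If $j\geq1$ is its codimension in $W$, then $g_S(W)\leq g_S(U)-0.1\rho j$. A given $U$ has codimension $j$ in at most $N^j$ members of $\mathcal W$. Hence the total probability of such $W$ is at most $\sum_{U}\Pr[U]\sum_{j\geq1}q^j\leq2q$.
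\end{proof}

From now on a nonzero $W\in\mathcal W$ is fixed. We identify it with $\R^k$, where $k\leq D$. We write $X_W=X\cap W$, and $S_W$ for the records that lie in $W$.

\subsection{Length Functions and Their Defect}

For an invertible $k\times k$ matrix $A$, a point $x\in X_W$, and a collection $I$ of records of $S_W$, let
\[
x^A=\frac{Ax}{\|Ax\|}\qquad\text{and}\qquad C_A(I)=\sum_{x\in I}x^A(x^A)^{\top}.
\]

\begin{definition}
Let $r:X_W\to\R_{\geq0}$. A point $x\in X_W$ is {\em $c$-calibrated} for $(A,r)$ if $1/c\leq r(x)/\|Ax\|\leq c$. Let $S(A,r,c)$ be the collection of $c$-calibrated records of $S_W$. The {\em defect} of $r$ at level $\lambda$ is
\[
\dft_\lambda(S,r)=\inf_A\ \tr\bigl(\lambda\,\mathrm{Id}-C_A(S(A,r,K))\bigr)_+,
\]
where $A$ ranges over invertible matrices. We call $r$ a {\em length function} if it is strictly positive.
\end{definition}

\begin{observation}\label{obs:sens}
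The defect lies in $[0,\lambda k]$ and has sensitivity one.
\end{observation}
\begin{proof}
For a unit vector $v$ we have $\tr M_+-1\leq\tr(M-vv^\top)_+\leq\tr M_+$. Whether a record is calibrated does not depend on the other records. So the claim holds for each fixed $A$, and hence for the infimum.
\end{proof}

The next lemma says that a defect can be removed entirely, at the price of lowering the level by $\eta$, while calibrated records continue to cover all but a few directions.

\begin{lemma}[Local repair]\label{lem:repair}
Let $W$ be good for $S$, let $0.65\rho\leq\lambda\leq0.75\rho$, and let $r$ be a length function with $\dft_\lambda(S,r)<\Delta$. Then there is an invertible $A_1$ such that
\begin{enumerate}
\item $C_{A_1}(S_W)\succeq(\lambda-\eta)\,\mathrm{Id}$, and
\item all but at most $6\Delta/\eta$ eigenvalues of $C_{A_1}(S(A_1,r,2K))$ are at least $\lambda/4$.
\end{enumerate}
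\end{lemma}
\begin{proof}
Fix $A_0$ such that $I_0=S(A_0,r,K)$ satisfies $\tr(\lambda\,\mathrm{Id}-C_{A_0}(I_0))_+<\Delta$. In the sums below, $v$ ranges over the unit vectors $x^{A_0}$ for $x\in S_W$. Let $\lambda'=\lambda-\eta$, and consider
\[
f(G)=\sum_v\ln(v^\top Gv)-\lambda'\ln\det G\qquad\text{over symmetric }G\succeq\mathrm{Id}.
\]

We first show that the minimum is attained. As $W$ is good, at least $0.8\rho j$ of the vectors $v$ have a nonzero projection on any given $j$-dimensional subspace. The $\lceil0.8\rho j\rceil$-th largest squared length of these projections is therefore a positive continuous function of the subspace. By compactness it is at least some $c\in(0,1]$, for all subspaces and all $1\leq j\leq k$. Now let $g_1\geq\dots\geq g_k$ be the eigenvalues of $G$, let $g_{k+1}=1$, and let $U_j$ be the span of the first $j$ eigenvectors. Let $j(v)$ be the least $j$ for which the projection of $v$ on $U_j$ has squared length at least $c$. Then $v^\top Gv\geq c\,g_{j(v)}$, and so
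\[
\sum_v\ln(v^\top Gv)\geq n\ln c+\sum_{j=1}^k\bigl|\{v:j(v)\leq j\}\bigr|\ln\frac{g_j}{g_{j+1}}\geq n\ln c+0.8\rho\ln\det G.
\]
Since $\lambda'<0.8\rho$, the sublevel sets of $f$ are compact.

Let $G$ be a minimizer and set $A_1=G^{1/2}A_0$. The gradient at $G$ is $Z=\sum_v vv^\top/(v^\top Gv)-\lambda'G^{-1}$. Every positive semidefinite direction is feasible, so $Z\succeq0$. Multiplying by $G^{1/2}$ on both sides gives item~1.

The direction $\mathrm{Id}-G$ is also feasible, so $\tr(Z(G-\mathrm{Id}))\leq0$. Writing $h=\tr(\mathrm{Id}-G^{-1})$, this reads
\begin{equation}\label{eq:kkt}
\sum_v\Bigl(1-\frac1{v^\top Gv}\Bigr)\leq\lambda'h.
\end{equation}
By Cauchy--Schwarz, $1/(v^\top Gv)\leq v^\top G^{-1}v$. Since $0\preceq\mathrm{Id}-G^{-1}\preceq\mathrm{Id}$, the left side of~(\ref{eq:kkt}) is at least
\[
\tr\bigl((\mathrm{Id}-G^{-1})\,C_{A_0}(I_0)\bigr)\geq\lambda h-\Delta.
\]
It follows that $h\leq\Delta/\eta$. Using~(\ref{eq:kkt}) again, at most $2\lambda\Delta/\eta$ records have $v^\top Gv>2$.

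Remove these records from $I_0$ to obtain $I_1$. The records of $I_1$ are $2K$-calibrated for $(A_1,r)$. Moreover,
\[
\tr(\lambda\,\mathrm{Id}-C_{A_0}(I_1))_+\leq\Delta+2\lambda\Delta/\eta\leq3\lambda\Delta/\eta,
\]
so at most $6\Delta/\eta$ eigenvalues of $C_{A_0}(I_1)$ are below $\lambda/2$. Finally, $C_{A_1}(I_1)\succeq\frac12G^{1/2}C_{A_0}(I_1)G^{1/2}$. For any $C\succeq0$, the matrix $G^{1/2}CG^{1/2}$ has the same eigenvalues as $C^{1/2}GC^{1/2}\succeq C$. This gives item~2.
\end{proof}

\subsection{Naming the New Lengths}

We have no bound on the condition number of the matrix $G$ above. To describe the new lengths with few bits, we move $A_1$ until every length is tied, through a point of the domain, either to $r$ or to another length.

A basis $B=(b_1,\dots,b_k)$ of points of $X_W$ is {\em fat} for $A$ if $|\det(b_1^A,\dots,b_k^A)|\geq\gamma$. Given $A$ and $B$, define $\alpha_i(x)$ by $x^A=\sum_i\alpha_i(x)\,b_i^A$.

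\begin{definition}
A matrix $A$ is {\em rigid} for $r$ if the following holds for every fat basis $B$ and every nonempty $F\subseteq[k]$. There are $x\in X_W$ and $i\in F$ with $|\alpha_i(x)|\geq\tau$ such that either $x$ is $4K$-calibrated for $(A,r)$, or $|\alpha_j(x)|\geq\tau$ for some $j\notin F$.
\end{definition}

\begin{lemma}\label{lem:rigid}
Under the assumptions of Lemma~\ref{lem:repair}, there is a matrix $A$ that is rigid for $r$ such that
\begin{enumerate}
\item $C_{A}(S_W)\succeq(\lambda-1.5\eta)\,\mathrm{Id}$, and
\item all but at most $6\Delta/\eta$ eigenvalues of $C_{A}(S(A,r,4K))$ are at least $\rho/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $A_1$ from Lemma~\ref{lem:repair}. Choose $z_1,\dots,z_k\in X_W$ so that the unit vectors $e_i=z_i^{A_1}$ have the largest possible absolute determinant. By item~1 of that lemma, every unit $w$ has a record $x$ with $\ip w{x^{A_1}}^2\geq1/(2D)\geq1/m$. So we can greedily pick $k$ such vectors, each at distance at least $m^{-1/2}$ from the span of the earlier ones. Hence $|\det(e_1,\dots,e_k)|\geq\gamma$.

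For $x\in X_W$ write $x^{A_1}=\sum_ic_i(x)e_i$. Maximality of the determinant gives $|c_i(x)|\leq1$. Fix an index $j(x)$ with $|c_{j(x)}(x)|\geq1/k$. Let $a_i=\ln(r(z_i)/\|A_1z_i\|)$. Consider the polyhedron of all $t\in\R^k$ that satisfy:
\begin{itemize}
\item[(P1)] $t_i=t_{j(x)}$, for all $x\in X_W$ and $i$ with $|c_i(x)|>1/K$;
\item[(P2)] $|c_i(x)|\,e^{t_i-t_{j(x)}}\leq1/K$, for all $x\in X_W$ and $i$ with $0<|c_i(x)|\leq1/K$;
\item[(P3)] $t_{j(x)}=0$, for all $x\in X_W$ that are $2K$-calibrated for $(A_1,r)$;
\item[(P4)] for each $i$: $t_i\leq a_i$ if $a_i\geq0$, and $t_i\geq a_i$ if $a_i<0$.
\end{itemize}
It contains $0$, and by (P4) it contains no line. Hence it has a vertex $t$. Let $L$ be the linear map with $Le_i=e^{t_i}e_i$, and set $A=LA_1$. Note that $z_i^A=e_i$.

\paragraph{Second moments.}
By (P1) and (P2), the vector $e^{-t_{j(x)}}Lx^{A_1}$ is within distance $k/K$ of $x^{A_1}$. This has two consequences. First, $\|Ax\|$ is within a factor of $2$ of $e^{t_{j(x)}}\|A_1x\|$, so the points in (P3) are $4K$-calibrated for $(A,r)$. Second, $\|x^A-x^{A_1}\|\leq2k/K$, so every collection $I$ of records satisfies $\|C_A(I)-C_{A_1}(I)\|\leq4nk/K\leq\eta/2$. Items~1 and~2 now follow from Lemma~\ref{lem:repair}, as $\lambda/4-\eta/2\geq\rho/8$.

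\paragraph{Rigidity.}
Form a graph on $\{0,1,\dots,k\}$ from the constraints that are tight at $t$. A constraint of type (P1) or (P2) joins $i$ and $j(x)$. A constraint of type (P3) or (P4) joins its variable to $0$. The graph is connected, since otherwise we could shift a component that avoids $0$ slightly in both directions, and $t$ would not be a vertex.

Call a coordinate of $x^A$ in the basis $(e_i)$ {\em large} if its absolute value is at least $1/(2K)$. All these coordinates are at most $2$ in absolute value. An edge $\{i,j\}$ with $i,j\geq1$ comes from a point whose $i$-th and $j$-th coordinates are both large. An edge $\{i,0\}$ comes from a $4K$-calibrated point whose $i$-th coordinate is large.

Suppose that rigidity fails for $B$ and $F$. Let $\Pi$ be the projection onto $\vspan\{b_i^A:i\in F\}$ along the remaining vectors $b_j^A$. Call $x\in X_W$ {\em inner} if $|\alpha_i(x)|\geq\tau$ for some $i\in F$, and {\em outer} otherwise. An outer point has $\|\Pi x^A\|\leq k\tau$. By our assumption, an inner point has $\|x^A-\Pi x^A\|\leq k\tau$ and is not $4K$-calibrated.

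Let $F'=\{i:z_i\text{ is inner}\}$, and let $\Pi'$ be the coordinate projection onto $F'$ in the basis $(e_i)$. Then $\|(\Pi-\Pi')e_i\|\leq k\tau$ for all $i$, and so $\|(\Pi-\Pi')x^A\|\leq2k^2\tau$ for all $x$. Thus $\|\Pi'x^A\|\leq3k^2\tau$ for outer points, and $\|x^A-\Pi'x^A\|\leq3k^2\tau$ for inner points. Since $3k^2\tau/\gamma<1/(2K)$, all large coordinates of an inner point are in $F'$, and all large coordinates of an outer point are outside $F'$. Therefore no edge of the graph leaves $F'$. However, $F'$ is nonempty, because $b_i$ is inner for $i\in F$ and every unit vector has a large coordinate. This contradicts connectivity.
\end{proof}

Rigidity lets us guess the lengths of a fat basis without knowing $A$. For a basis $B$ and a point $x$, write $x=\sum_ix[i]\,b_i$. The randomized procedure $\Guess(B,r)$ does not access the database. It assigns positive numbers $\ell_1,\dots,\ell_k$ in $k$ steps. In each step it chooses, uniformly and independently, an unassigned index $i$, an index $j\in[k]$, a point $x\in X_W$, an integer $s\in[-H,H]$, and one of the three rules
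\[
\text{(a) }\ \ell_i=2^s\,r(b_i),\qquad\text{(b) }\ \ell_i=2^s\,\frac{r(x)}{|x[i]|},\qquad\text{(c) }\ \ell_i=2^s\,\ell_j\frac{|x[j]|}{|x[i]|}.
\]
If the chosen expression is zero or undefined, it sets $\ell_i=1$. We say that the outcome is {\em correct} for $A$ if $\|Ab_i\|\leq\ell_i\leq2\|Ab_i\|$ for all $i$.

\begin{lemma}\label{lem:guess}
Suppose that exactly $u$ members of $B$ are not $4K$-calibrated for $(A,r)$. If $u>0$, suppose also that $A$ is rigid for $r$ and that $B$ is fat for $A$. Then $\Guess(B,r)$ is correct for $A$ with probability at least $e^{-O(D\ln D)}N^{-u}$.
\end{lemma}
\begin{proof}
We exhibit successful choices for each step. It suffices that the value of the rule with $s=0$ is within a factor of $4K/\tau^2$ of $\|Ab_i\|$, since some $s\in[-H,H]$ then makes $\ell_i$ correct.

First assign the calibrated members by rule (a). For each of the remaining $u$ steps, let $F$ be the set of unassigned indices and take $x$ and $i$ from the definition of rigidity. We have $\alpha_l(x)=x[l]\,\|Ab_l\|/\|Ax\|$ and $|\alpha_l(x)|\leq1/\gamma\leq1/\tau$ for every $l$. If $x$ is $4K$-calibrated we use rule (b). Otherwise we use rule (c) with the index $j\notin F$ given by rigidity. The respective values are
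\[
\|Ab_i\|\cdot\frac{r(x)}{\|Ax\|}\cdot\frac1{|\alpha_i(x)|}\qquad\text{and}\qquad\|Ab_i\|\cdot\frac{\ell_j}{\|Ab_j\|}\cdot\frac{|\alpha_j(x)|}{|\alpha_i(x)|},
\]
and each is within the required factor. The choice of $x$ matters in only $u$ steps, so the probability of success is at least $(3k^2(2H+1))^{-k}N^{-u}$.
\end{proof}

\subsection{A Sampler with a Data-Dependent Prior}

Naming the basis $B$ itself would cost $k\log N$ bits. We now show how to obtain most of it from the database.

Suppose that for every basis $B$ of points of $X_W$ we are given a bounded probability density $p_B$ on $\R^k$ that does not depend on $S$. For $T\subseteq X$ define
\[
Q_T(y)=\sum_BN^{-|B\setminus T|}\,p_B(y).
\]
Let $T\sim S$ denote the set of points obtained by drawing $m$ records of $S$ uniformly with replacement, and let
\[
\pi_S(y)=\exp\Bigl(\E_{T\sim S}\ln Q_T(y)\Bigr).
\]
The set on which $Q_T$ vanishes does not depend on $T$, and there we put $\pi_S=0$. Given a measurable loss $\mathcal L_S(y)\geq0$ of sensitivity one, algorithm $\AlgSample$ outputs $y$ with density proportional to $\pi_S(y)\,e^{-\eps_0\mathcal L_S(y)}$.

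\begin{lemma}\label{lem:sample}
If $m\ln N\leq\eps_0n$, then $\AlgSample$ is $4\eps_0$-differentially private. Moreover, let $Y\subseteq\R^k$ have finite positive volume, and suppose that every $y\in Y$ satisfies $\mathcal L_S(y)=0$ and $\E_{T\sim S}\ln(Q_T(y)\vol Y)\geq-\Lambda$. Then for every $t>0$ the output satisfies
\[
\Pr[\mathcal L_S(y)\geq t]\leq(m+1)^k\,e^{\Lambda-\eps_0t}.
\]
\end{lemma}
\begin{proof}
For every set $T_0$ and point $z$ we have $Q_{T_0}\leq Q_{T_0\cup\{z\}}\leq N\,Q_{T_0}$. Let $S'$ be obtained from $S$ by replacing a record $z$ with $z'$, and draw $T\sim S$ and $T'\sim S'$ using the same indices. The replaced index is drawn with probability at most $m/n$. If it is not drawn, then $T=T'$. If it is, then $T=T_0\cup\{z\}$ and $T'=T_0\cup\{z'\}$ for some $T_0$, so $Q_T$ and $Q_{T'}$ differ by a factor of at most $N$. Hence $\pi_S$ and $\pi_{S'}$ differ by a factor of at most $N^{m/n}\leq e^{\eps_0}$. The loss contributes another factor of $e^{\eps_0}$, and privacy follows.

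By Jensen's inequality,
\[
\int\pi_S\leq\E_T\sum_BN^{-|B\setminus T|}\leq\E_T\Bigl(|T|+\frac{|X\setminus T|}N\Bigr)^k\leq(m+1)^k.
\]
So the points with loss at least $t$ have total weight at most $(m+1)^ke^{-\eps_0t}$, whereas $Y$ has weight at least $e^{-\Lambda}$.
\end{proof}

Given a length function $r$, we use two families of densities. In both, we first draw $\ell$ from $\Guess(B,r)$.
\begin{itemize}
\item The {\em dual density} $p_B$ is the law of a uniform point of $\{\theta:|\ip\theta{b_i}|\leq\ell_i\text{ for all }i\}$.
\item The {\em primal density} $p_B$ is the law of a uniform point of $\{\sum_ic_ib_i/\ell_i:|c_i|\leq4mn\text{ for all }i\}$.
\end{itemize}
Each is a finite mixture of uniform distributions on parallelepipeds.

\subsection{The Algorithm}\label{sec:thealg}

Algorithm $\AlgCenter$ appears in Figure~\ref{fig:alg}. It stores a length function as a single linear functional: for $\theta\in\R^k$ let $r_\theta(x)=|\ip\theta x|$. This function is strictly positive on $X_W$ for almost every $\theta$. The losses that the algorithm uses are semi-algebraic functions, and hence measurable.

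\begin{figure}[htb]
\begin{center}
\fbox{\parbox{.93\columnwidth}{
\begin{center}{\bf Algorithm $\AlgCenter$}\end{center}
{\bf Input:} A database $S\in X^n$.
\begin{enumerate}
\item Choose $W\in\mathcal W$ with probability proportional to $e^{\eps_0g_S(W)}$. If $W=\{0\}$, return a fixed point of $X$.
\item Let $r_0\equiv1$, and let $\lambda_j=0.75\rho-2j\eta$ for $0\leq j\leq J$.
\item For $j=1,\dots,J$: run $\AlgSample$ with the dual densities for $r_{j-1}$ and the loss $\theta\mapsto\dft_{\lambda_j}(S,r_\theta)$. Set $r_j=r_\theta$, where $\theta$ is its output.
\item Run $\AlgSample$ with the primal densities for $r_J$ and the loss $y\mapsto\max\{0,\,0.3\rho-\dep_S(y)\}$. Regard its output $y\in W$ as a vector in $\R^D$.
\item If $y_D>0$, return $(y_1,\dots,y_d)/y_D$. Otherwise return a fixed point of $X$.
\end{enumerate}
}}
\end{center}
\caption{A purely private algorithm for finding a point of Tukey depth at least $n/(4(d+1))$.\label{fig:alg}}
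\end{figure}

Let $\Delta_j=2^{-j}n$. Note that $\lambda_J=0.65\rho$ and $\rho/200\leq\Delta_J\leq\rho/100$. We analyze one round of step~3, and then step~4.

\begin{lemma}\label{lem:round}
Suppose that $\eps_0\eta\geq24\ln N$, that $W$ is good, and that $\dft_{\lambda_{j-1}}(S,r_{j-1})<\Delta_{j-1}$. Then $\dft_{\lambda_j}(S,r_j)<\Delta_j$, except with probability at most $Ne^{O(D\ln D)-\eps_0\rho/400}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:rigid} with $r=r_{j-1}$, $\lambda=\lambda_{j-1}$, and $\Delta=\Delta_{j-1}$ to obtain $A$. Put $u=6\Delta_{j-1}/\eta$. We verify the conditions of Lemma~\ref{lem:sample}.

\paragraph{A set with zero loss.}
Let $\Phi$ be the set of $\phi$ in the unit ball of $\R^k$ for which at most $\eta/2$ records $x\in S_W$ have $|\ip\phi{x^A}|<1/K$. The unit ball contains the double cone over any central section, so each one-dimensional marginal of the uniform distribution on it has density at most $k/2$. For a uniform $\phi$, the expected number of such records is therefore at most $nk/K\leq\eta/8$. By Markov's inequality $\Phi$ contains at least half of the ball, and so $\vol\Phi\geq\frac12k^{-k/2}$.

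Let $Y=A^\top\Phi$. For $\theta=A^\top\phi\in Y$ we have $r_\theta(x)/\|Ax\|=|\ip\phi{x^A}|\leq1$, so all but $\eta/2$ records of $S_W$ are $K$-calibrated for $(A,r_\theta)$. By item~1 of Lemma~\ref{lem:rigid}, their second moment is at least $\lambda_{j-1}-2\eta=\lambda_j$ in every direction. Thus the loss vanishes on $Y$.

\paragraph{A basis in the subsample.}
Call a basis {\em useful} if it is fat for $A$ and all but at most $u$ of its members are $4K$-calibrated for $(A,r)$. By item~2 of Lemma~\ref{lem:rigid}, the $4K$-calibrated records have second moment at least $\rho/8$ on a subspace $U$ of dimension at least $k-u$. Apply Claim~\ref{cl:chernoff} to these records and $U$, and also to $S_W$ and $\R^k$. With probability at least $1-1/(2D)$ both conclusions hold.

In this event we build a useful basis inside $T$ greedily. While fewer than $\dim U$ vectors have been chosen, there is a unit $w\in U$ orthogonal to them, and some drawn calibrated record has $\ip w{x^A}^2\geq1/m$. We add this $x^A$. After that we continue in the same way with $w\in\R^k$ and all drawn records of $S_W$. Each vector is at distance at least $m^{-1/2}$ from the span of the earlier ones, so the basis is fat. In particular a useful basis exists, and when $T$ contains none we can use a fixed one, at a cost of a factor of at most $N^k$ in $Q_T$.

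\paragraph{The prior on $Y$.}
Let $B$ be useful. By Lemma~\ref{lem:guess}, $\Guess(B,r)$ is correct with probability at least $e^{-O(D\ln D)}N^{-u}$. When it is correct, the dual parallelepiped is the image under $A^\top$ of
\[
\bigl\{\phi:|\ip\phi{b_i^A}|\leq\ell_i/\|Ab_i\|\text{ for all }i\bigr\}.
\]
This set contains the unit ball and has volume at most $4^k/\gamma$. Hence $p_B(\theta)\vol Y\geq e^{-O(D\ln D)}N^{-u}$ for all $\theta\in Y$. Averaging logarithms over $T$, we may apply Lemma~\ref{lem:sample} with
\[
\Lambda=O(D\ln D)+u\ln N+\frac{k}{2D}\ln N.
\]
Finally, $u\ln N=12\Delta_j\ln N/\eta\leq\eps_0\Delta_j/2$ and $\Delta_j\geq\rho/200$. Taking $t=\Delta_j$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:final}
If $\dft_{\lambda_J}(S,r_J)<\Delta_J$, then step~4 produces $y$ with $\dep_S(y)\geq\rho/4$, except with probability at most $Ne^{O(D\ln D)-\eps_0\rho/20}$.
\end{lemma}
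\begin{proof}
There is a matrix $A$ for which $I=S(A,r_J,K)$ satisfies $C_A(I)\succeq(\lambda_J-\Delta_J)\,\mathrm{Id}\succeq0.64\rho\,\mathrm{Id}$. Let
\[
Y=\Bigl\{y\in\R^k:\Bigl\|Ay-\sum_{x\in I}x^A\Bigr\|\leq0.04\rho\Bigr\}.
\]

We claim that the loss vanishes on $Y$. Let $y\in Y$, and consider a linear functional that is nonnegative at $y$. If it vanishes on $W$, then it is nonnegative on all $|I|\geq0.64\rho$ records of $I$. Otherwise its restriction to $W$ is a positive multiple of $x\mapsto\ip w{Ax}$ for a unit vector $w$. The numbers $\xi_x=\ip w{x^A}$ lie in $[-1,1]$ and satisfy
\[
\sum_{x\in I}\xi_x\geq-0.04\rho\qquad\text{and}\qquad\sum_{x\in I}|\xi_x|\geq\sum_{x\in I}\xi_x^2\geq0.64\rho.
\]
So the positive ones sum to at least $0.3\rho$, and there are at least $0.3\rho$ of them. This proves the claim.

By Claim~\ref{cl:chernoff}, with probability at least $1-1/(4D)$ the vectors $x^A$ of the drawn records of $I$ have second moment at least $1$ in every direction. Every $v\in\R^k$ is then a combination of these vectors with a coefficient vector of norm at most $\|v\|$. Among the drawn records of $I$, choose a basis $B$ that maximizes $|\det(b_1^A,\dots,b_k^A)|$. Each of the drawn vectors has coordinates of absolute value at most $1$ in the basis $(b_i^A)$, so the coordinates of $v$ are at most $\sqrt m\,\|v\|$ in absolute value.

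All members of $B$ are calibrated, so by Lemma~\ref{lem:guess} with $u=0$, the outcome of $\Guess(B,r_J)$ is correct with probability at least $e^{-O(D\ln D)}$. Every $y\in Y$ has $\|Ay\|\leq2n$, so for a correct outcome the primal parallelepiped contains $Y$. The image of this parallelepiped under $A$ has volume at most $(8mn)^k$, while $\vol(AY)\geq(0.04\rho/\sqrt k)^k$. Since $n=D\rho$, we get $p_B(y)\vol Y\geq e^{-O(D\ln D)}$ on $Y$. For the remaining subsamples we use a fixed basis of this kind, as before. Lemma~\ref{lem:sample} now applies with $\Lambda=O(D\ln D)+\ln N$ and $t=\rho/20$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $X\subset\R^d$ be finite, let $0<\eps,\beta\leq1$, and let
\[
n\geq\frac{C\,(d+1)\ln^2(d+1)}{\eps}\left(d+\ln\frac{|X|}{\beta}\right).
\]
Then $\AlgCenter$ is $\eps$-differentially private, and for every $S\in X^n$ it returns, with probability at least $1-\beta$, a point $p$ with $\td_S(p)\geq\frac{n}{4(d+1)}$.
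\end{theorem}
\begin{proof}
As $J=O(\ln D)$, the assumption gives $\eps_0\rho\geq C'\ln D\cdot(D+\ln(N/\beta))$, where $C'$ can be made as large as we wish by increasing $C$. In particular, $m\ln N\leq\eps_0n$ and $\eps_0\eta\geq24\ln N$.

\paragraph{Privacy.}
Step~1 is $2\eps_0$-differentially private by Lemma~\ref{lem:subspace}. In each of the $J+1$ calls to $\AlgSample$, the densities are determined by $X$ and the earlier outputs, and the loss has sensitivity one. By Lemma~\ref{lem:sample} each call is $4\eps_0$-differentially private, whether or not the earlier steps succeeded. The total is at most $4(J+2)\eps_0=\eps$.

\paragraph{Utility.}
For large $C'$, each of the failure probabilities in Lemmas~\ref{lem:subspace}, \ref{lem:round}, and~\ref{lem:final} is at most $\beta/(J+2)$. So with probability at least $1-\beta$ no failure occurs. In that case $W$ is good. By Observation~\ref{obs:sens} we have $\dft_{\lambda_0}(S,r_0)\leq0.75n<\Delta_0$, and by induction Lemma~\ref{lem:round} gives $\dft_{\lambda_J}(S,r_J)<\Delta_J$. Lemma~\ref{lem:final} then gives $\dep_S(y)\geq\rho/4$, and the theorem follows from Observation~\ref{obs:cone}.
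\end{proof}

\section{A Matching Lower Bound for Domains in General Position}\label{sec:lower}

\citet[Theorem~5.1]{BMNS19} proved the following for $d\geq10$ and $T\geq2$: an $\eps$-differentially private algorithm that finds a point in the convex hull of $S\in([T]^d)^n$ with probability at least $1/2$ requires $n=\Omega(d^2\log T/\eps)$. Taking $T=\lfloor N^{1/d}\rfloor$ shows that Theorem~\ref{thm:main} is optimal in the worst case, up to a factor of $O(\log^2d)$, for every domain size $N\geq2^d$. A variant of their argument applies to each domain in {\em general position}, meaning that every set of at most $d+1$ of its points is affinely independent.

\begin{theorem}\label{thm:lower}
Let $X\subset\R^d$ be a set of $N$ points in general position, and let $q=\lfloor(d+1)/2\rfloor$. Suppose that $\AAA$ is $\eps$-differentially private and, for every $S\in X^n$, returns a point in the convex hull of $S$ with probability at least $1/2$. Then
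\[
\left\lceil\frac nq\right\rceil\geq\frac1\eps\ln\frac N{2q^2}.
\]
\end{theorem}
\begin{proof}
If $p$ is a convex combination, with positive coefficients, of at most $q$ points of $X$, let $\supp(p)$ be the set of these points. This set is unique, since the union of two such sets is affinely independent. For every other $p$ let $\supp(p)=\emptyset$.

Split $[n]$ into $q$ groups of size at most $\lceil n/q\rceil$. Draw $z_1,\dots,z_q\in X$ uniformly and independently, and let $S$ hold $z_i$ throughout the $i$-th group. A point in the convex hull of $S$ has some $z_i$ in its support, so $\sum_i\Pr[z_i\in\supp(\AAA(S))]\geq1/2$.

Let $S^{(i)}$ be obtained by overwriting the $i$-th group with a fixed point of $X$. Then $\AAA(S^{(i)})$ is independent of $z_i$, so its support contains $z_i$ with probability at most $q/N$. Applying group privacy for each value of $z_1,\dots,z_q$ and averaging, we obtain $1/2\leq q\cdot e^{\eps\lceil n/q\rceil}\cdot q/N$.
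\end{proof}

\begin{corollary}
Let $d\geq2$ and $\eps\leq1$, and let $X\subset\R^d$ be in general position with $|X|\geq\max\{2^d,30d^4\}$. Consider $\eps$-differentially private algorithms that succeed with probability at least $1/2$. Finding a point in the convex hull and finding a point of Tukey depth $n/(4(d+1))$ both have sample complexity
\[
\Omega\left(\frac{d\log|X|}\eps\right)\qquad\text{and}\qquad O\left(\frac{d\log|X|}\eps\cdot\log^2d\right).
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}, since $d=O(\log|X|)$. Theorem~\ref{thm:lower} gives $n/q\geq\frac1\eps\ln\frac{|X|}{2eq^2}\geq\frac{\ln|X|}{2\eps}$, which is the lower bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Afzali et~al.(2026)]{AAS26}
M.~Afzali, H.~Ashtiani, and A.~Smith.
\newblock Private evaluation of high-dimensional functions.
\newblock arXiv:2610.24477, 2026.

\bibitem[Barthe(1998)]{Barthe98}
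F.~Barthe.
\newblock On a reverse form of the Brascamp--Lieb inequality.
\newblock \emph{Inventiones Mathematicae}, 134:335--361, 1998.

\bibitem[Beimel et~al.(2019)]{BMNS19}
A.~Beimel, S.~Moran, K.~Nissim, and U.~Stemmer.
\newblock Private center points and learning of halfspaces.
\newblock In \emph{COLT}, pages 269--282, 2019. arXiv:1902.10731.

\bibitem[Bun et~al.(2015)]{BNSV15}
M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan.
\newblock Differentially private release and learning of threshold functions.
\newblock In \emph{FOCS}, pages 634--649, 2015.

\bibitem[Dharangutte and Sanyal(2027)]{DS27}
P.~Dharangutte and A.~Sanyal.
\newblock The sample complexity of private PAC learning.
\newblock arXiv:2612.50950, 2027.

\bibitem[Diakonikolas et~al.(2021)]{DKT21}
I.~Diakonikolas, D.~Kane, and C.~Tzamos.
\newblock Forster decomposition and learning halfspaces with noise.
\newblock In \emph{NeurIPS}, 2021.

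\bibitem[Dwork et~al.(2006)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
\newblock Calibrating noise to sensitivity in private data analysis.
\newblock In \emph{TCC}, pages 265--284, 2006.

\bibitem[Forster(2002)]{Forster02}
J.~Forster.
\newblock A linear lower bound on the unbounded error probabilistic communication complexity.
\newblock \emph{Journal of Computer and System Sciences}, 65(4):612--625, 2002.

\bibitem[Hardt and Moitra(2013)]{HM13}
M.~Hardt and A.~Moitra.
\newblock Algorithms and hardness for robust subspace recovery.
\newblock In \emph{COLT}, 2013.

\bibitem[Kaplan et~al.(2020a)]{KMST20}
H.~Kaplan, Y.~Mansour, U.~Stemmer, and E.~Tsfadia.
\newblock Private learning of halfspaces: Simplifying the construction and reducing the sample complexity.
\newblock In \emph{NeurIPS}, 2020. arXiv:2004.07839.

\bibitem[Kaplan et~al.(2020b)]{KSS20}
H.~Kaplan, M.~Sharir, and U.~Stemmer.
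\newblock How to find a point in the convex hull privately.
\newblock In \emph{SoCG}, 2020. arXiv:2003.13192.

\bibitem[Kaplan et~al.(2024)]{KMMST24}
H.~Kaplan, Y.~Mansour, S.~Moran, U.~Stemmer, and N.~Tur.
\newblock On differentially private linear algebra.
\newblock arXiv:2411.03087, 2024.

\bibitem[Karni and Tsfadia(2026)]{KT26}
D.~Karni and E.~Tsfadia.
\newblock Private component-by-component learning.
\newblock arXiv:2610.05102, 2026.

\bibitem[Kasiviswanathan et~al.(2011)]{KLNRS11}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
\newblock What can we learn privately?
\newblock \emph{SIAM Journal on Computing}, 40(3):793--826, 2011.

\bibitem[McSherry and Talwar(2007)]{MT07}
F.~McSherry and K.~Talwar.
\newblock Mechanism design via differential privacy.
\newblock In \emph{FOCS}, pages 94--103, 2007.

\bibitem[Nissim et~al.(2025)]{NTY25}
K.~Nissim, E.~Tsfadia, and C.~Yan.
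\newblock Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems.
\newblock arXiv:2504.19001, 2025.

\bibitem[Saranurak and Wang(2019)]{SW19}
T.~Saranurak and D.~Wang.
\newblock Expander decomposition and pruning: Faster, stronger, and simpler.
\newblock In \emph{SODA}, 2019.

\bibitem[Tropp(2012)]{Tropp12}
J.~A. Tropp.
\newblock User-friendly tail bounds for sums of random matrices.
\newblock \emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\bibitem[Tukey(1975)]{Tuk75}
J.~W. Tukey.
\newblock Mathematics and the picturing of data.
\newblock In \emph{Proceedings of the International Congress of Mathematicians}, volume~2, pages 523--532, 1975.

\bibitem[Tyler(1987)]{Tyler87}
D.~E. Tyler.
\newblock A distribution-free $M$-estimator of multivariate scatter.
\newblock \emph{The Annals of Statistics}, 15(1):234--251, 1987.

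\end{thebibliography}

\end{document}
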